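# The Banach spaces in which moments decide the law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered random vector $X$ in a separable Banach space can satisfy the bounded law of the iterated logarithm only if its weak variance is finite and $E(\|X\|^2/\log\log\|X\|)<\infty$. Ledoux and Talagrand proved that these conditions suffice in spaces of type 2. We characterize the spaces in which they suffice by an inequality for independent sums, and show that in all of them the lim sup is the weak standard deviation. Such a space need not have type 2, but its type 2 constant on $n$ vectors is
$$O\big((\log^* n)^{1/2}\big),$$
and the exponent cannot be lowered. If the space also has modulus of convexity of power type $q$, $2<q<\infty$, the bound improves to $(\log^*n)^{1/2-1/q}$, and this order is attained. We also give a necessary condition and a sufficient condition, in terms of cotype 2 constants, for the central limit theorem to imply the law of the iterated logarithm. Examples show that the growth of these constants cannot settle that question completely.

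## 1. Introduction

The theorem of James (1975) concerns sums of independent copies of the random function
$$X(t)=w(t)\,[I_{\{U\le t\}}-t],\qquad 0\le t\le1,$$
where $U$ is uniform and $w$ is a weight subject to some regularity conditions. In the supremum norm, these sums obey the law of the iterated logarithm (LIL) exactly when $w^2(t)/\log\log(1/(t(1-t)))$ is integrable. This amounts to $E(\|X\|^2/\log\log\|X\|)<\infty$.

Two things happen here which cannot happen on the line. A moment condition weaker than square integrability decides the LIL. Also, the central limit theorem (CLT) can hold while the LIL fails, since the weight $(t\log(1/t))^{-1/2}$ near zero passes the test of Chibisov (1964) but not that of James. We ask which geometric properties of a norm govern these two phenomena.

For the first, Goodman, Kuelbs and Zinn (1981) showed that moment conditions decide the LIL for every random vector in Hilbert space. Ledoux and Talagrand (1988) extended this to all spaces of type 2. Type 2 is exactly what makes a second moment sufficient for the CLT (Hoffmann-Jørgensen and Pisier (1976)), so one may ask whether it is necessary here too. The only earlier necessary condition known to us is type $p$ for all $p<2$ (Pisier (1976)).

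We show that type 2 is not necessary, but that it is missed by a very small margin. A centered *square integrable* vector satisfies the bounded LIL as soon as the type 2 constant on $n$ vectors is $O((\log\log n)^{1/2})$. If James's moment condition and a finite weak variance are to suffice, that constant must be $O((\log^*n)^{1/2})$, where $\log^*$ is the inverse of the tower function. The exponent $\frac12$ is best possible. The reason is that the inequality characterizing these spaces improves itself: the $\log\log n$ in it can be replaced by any further iterate of the logarithm. Johnson and Naor (2010) found a comparable "almost characterization" of Hilbert space by the Johnson–Lindenstrauss lemma, using a different iteration and Tsirelson's space.

For the second phenomenon, the CLT is known to imply the LIL in spaces of cotype 2, and this implication forces cotype $2+\varepsilon$ for every $\varepsilon>0$. See Pisier and Zinn (1978) and Ledoux and Talagrand (1991, Chapter 10). We prove that it forces the cotype 2 constant on $n$ vectors to be $O((\log\log n)^{1/2})$, and that this order occurs. We also give a sufficient series condition, which is optimal for regular rates of growth.

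Notation and quoted results are collected in Section 2. Sections 3 and 4 contain the lemmas on type and on cotype, and the theorems are in Section 5.

## 2. Preliminaries

Throughout, $B\ne\{0\}$ is a separable real Banach space. Put $Lt=\log\max(t,e)$, let $L_r$ be the $r$th iterate of $L$, and write $LL=L_2$. Set
$$a_n=(2nLLn)^{1/2},\qquad \psi(t)=t^2/LLt,\qquad \beta_n=\frac1{n\,Ln\,(LLn)^2}.$$
Let $t_0=1$ and $t_j=\exp t_{j-1}$. Then $\log^*n$ is the least $j\ge1$ with $t_j\ge n$. The letters $c,C$ denote positive constants which may depend on the space and on fixed parameters.

For a random vector $X$, let $S_n=S_n(X)$ be the sum of $n$ independent copies, and put
$$\|X\|_2=(E\|X\|^2)^{1/2},\qquad \sigma(X)=\sup_{f\in B^*,\ \|f\|\le1}(Ef^2(X))^{1/2},\qquad \Gamma(X)=\sup_n n^{-1/2}E\|S_n\|.$$
The *bounded* (*compact*) LIL means that $\{S_n/a_n\}$ is a.s. bounded (relatively compact). The CLT means that $n^{-1/2}S_n$ converges in law to a Gaussian vector. The moment conditions are
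$$EX=0,\qquad \sigma(X)<\infty,\qquad E\psi(\|X\|)<\infty, \tag{M}$$
$$\{f^2(X):\|f\|\le1\}\ \text{ is uniformly integrable.} \tag{U}$$

Let $\varepsilon_i$ be independent random signs and $g_i$ independent standard normal variables. The type and cotype constants $T_2(n)$ and $C_2(n)$ are the least numbers such that, for all $x_1,\dots,x_n\in B$,
$$C_2(n)^{-2}\sum\|x_i\|^2\le E\Big\|\sum\varepsilon_ix_i\Big\|^2\le T_2(n)^2\sum\|x_i\|^2 .$$
Conditioning on the $|g_i|$ shows that the right inequality also holds with $g_i$ in place of $\varepsilon_i$.

We use symmetrization, the contraction principle, the equivalence of moments of Rademacher and Gaussian sums, and the bound $E\|\sum\varepsilon_ix_i\|\le(\pi/2)^{1/2}E\|\sum g_ix_i\|$ without comment; see [11]. We also need the following results.

**(A)** $X$ satisfies the bounded LIL if and only if (M) holds and $E\|S_n\|=O(a_n)$. If (M) holds and $E\|S_n\|=o(a_n)$, then $\limsup\|S_n\|/a_n=\sigma(X)$ a.s. If (U) holds as well, then so does the compact LIL. (See [10], and [2, Section 1 and Lemma 1].)

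**(B)** If $X$ satisfies the CLT, then $EX=0$, $\Gamma(X)<\infty$, and $X$ has the covariance of the Gaussian limit. For such $X$, each form of the LIL is equivalent to $E\psi(\|X\|)<\infty$ ([5], [6]). If $\Gamma(X-Y_k)\to0$ for some centered finitely valued $Y_k$, then $X$ satisfies the CLT ([15]; [11, Chapter 10]).

**(C)** Unless $B$ contains the spaces $\ell_\infty^n$ uniformly, it has cotype $s$ for some $s<\infty$, that is, $(\sum\|x_i\|^s)^{1/s}\le CE\|\sum\varepsilon_ix_i\|$. In that case $E\|\sum g_ix_i\|\le CE\|\sum\varepsilon_ix_i\|$ ([13]).

**(D)** If the $Z_i$ are independent and symmetric with $\|Z_i\|\le b$, then $\|\sum Z_i\|_2\le C(E\|\sum Z_i\|+b)$ (Hoffmann-Jørgensen; [11, Proposition 6.8]).

**(E)** If some equivalent norm has modulus of convexity of power type $q$, then $\sum E\|M_j-M_{j-1}\|^q\le C\sup E\|M_j\|^q$ for all $B$-valued martingales ([14]). A Banach lattice which is $p$-convex and $q$-concave with constants one, $1<p\le2\le q<\infty$, has such a modulus ([12, Theorem 1.f.1]).

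LEMMA 2.1. (i) *The function $\Psi(t)=\int_0^t(s/LLs)\,ds$ is convex, and $\psi/2\le\Psi\le\psi$.*

(ii) *If $E\psi(\|X\|)<\infty$, then $nE\|X\|I_{\{\|X\|>a_n\}}=o(a_n)$ and $nE\|X\|^2I_{\{\|X\|\le a_n\}}=o(a_n^2)$.*

(iii) *$E\psi(\|X\|)\asymp\sum_n\beta_nE\|X\|^2I_{\{\|X\|^2\le n\}}$, with absolute constants.*

PROOF. Both $LLs$ and $s/LLs$ are nondecreasing, which gives (i). For (ii), note that $t\le\psi(t)LLa_n/a_n$ when $t>a_n$, and $t^2/LLa_n\le\psi(t)$ when $t\le a_n$. Apply dominated convergence. Part (iii) follows from $\sum_{n\ge t^2}\beta_n\asymp1/LLt$. □

LEMMA 2.2. *Let $Z_1,\dots,Z_n$ be independent, symmetric and integrable, and let $Z_{il}$, $l\ge1$, be copies of $Z_i$, all independent. Let $(\kappa_i)$ be nonnegative integrable random integers, independent of the $Z_{il}$, with $P(\kappa_i\ge1)=p$ for each $i$. Then*
$$pE\Big\|\sum_iZ_i\Big\|\le E\Big\|\sum_i\sum_{l\le\kappa_i}Z_{il}\Big\|.$$

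PROOF. Given $Z_{11},\dots,Z_{n1}$, the double sum has conditional mean $p\sum_iZ_{i1}$. □

## 3. Type and the weak variance

For $r\ge2$, say that $B$ satisfies $(I_r)$ if there is a constant $A$ with the following property. For every $n$ and all independent symmetric square integrable $Z_1,\dots,Z_n$, the sum $Z=\sum Z_i$ obeys
$$E\|Z\|\le A\Big[\Big(\sum E\|Z_i\|^2\Big)^{1/2}+(L_rn)^{1/2}\sigma(Z)\Big]. \tag{$I_r$}$$
Since $\sigma^2(Z)=\sup_f\sum Ef^2(Z_i)\le\sum E\|Z_i\|^2$, each $(I_r)$ implies
$$T_2(n)\le C(LLn)^{1/2}. \tag{3.1}$$

The first lemma is a uniform boundedness argument of a familiar kind.

LEMMA 3.1. *If $(I_2)$ fails, then some $X$ satisfies* (M) *and* (U) *but not the bounded LIL.*

PROOF. Fix $R>1$. There are $Z_1,\dots,Z_n$ as above with
$$\sum E\|Z_i\|^2\le1,\qquad \sigma^2(Z)\,LLn\le1,\qquad E\|Z\|>R+1.$$
Replace $Z_i$ by $Z_iI_{\{1/n<\|Z_i\|\le b\}}$, with $b$ large. The first two bounds persist, and $E\|Z\|>R$.

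Let $m=n^4$, and set $Z_i=0$ for $n<i\le m$. Define $Y=a_mZ_\iota$, where $\iota$ is uniform on $\{1,\dots,m\}$ and independent of the $Z_i$. Then $Y$ is bounded and symmetric, and $\|Y\|\ge n$ whenever $Y\ne0$. Since $LLm\le3LLn$,
$$\sigma^2(Y)\le6,\qquad E\psi(\|Y\|)\le6 .$$
In $m$ draws of $\iota$, each index occurs with the same probability, which exceeds $\frac12$. Lemma 2.2 therefore gives $E\|S_m(Y)\|\ge Ra_m/2$.

Take independent $Y_k$, $k\ge1$, constructed in this way with $R=4^k$, and put $X=\sum2^{-k}Y_k$. By convexity, $E\Psi(\sum2^{-k}\|Y_k\|)\le6$. Thus the series converges a.s. and in $L^1$, and $E\psi(\|X\|)<\infty$. Its $k$th partial sum is bounded, and the remainder has $\sigma\le2^{-k}\sqrt6$. Hence (M) and (U) hold.

On the other hand, $E\|S_m(X)\|\ge2^{-k}E\|S_m(Y_k)\|$ for all $m$ and $k$, by Jensen's inequality. So $E\|S_m(X)\|/a_m$ is unbounded, and (A) applies. □

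The next lemma approximates a bounded random vector, in the sense of $\sigma$, by one taking few values. The refinement procedure is that of the weak regularity lemma of Frieze and Kannan (1999). To show that it stops we use sampling, in the manner of Maurey's empirical method.

LEMMA 3.2. *Assume* (3.1). *There are constants $b,C\ge1$ with the following property. If $\theta$ is a random vector on any probability space $(\Omega,\mu)$, with $\|\theta\|\le1$, and if $t\ge1$, then there is a finite $\sigma$-field $\mathcal G$ with at most $\exp(Ct^b)$ atoms such that*
$$\sigma(\theta-E[\theta\mid\mathcal G])\le1/t .$$
*This inequality then holds for every larger $\sigma$-field.*

PROOF. The last assertion holds because conditional expectation is an orthogonal projection on scalar functions. By (3.1), $B$ does not contain the spaces $\ell_1^n$ uniformly, and hence not the spaces $\ell_\infty^n$. So $B$ has some cotype $s<\infty$.

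Start with the trivial $\sigma$-field $\mathcal G_0$. If $\mathcal G_{l-1}$ fails the required inequality, choose $\|f_l\|\le1$ such that $h_l=f_l(\theta)$ satisfies
$$\|h_l-E[h_l\mid\mathcal G_{l-1}]\|_2>1/t.$$
Divide $[-1,1]$ into at most $5t$ intervals of length at most $1/(2t)$. Let $\mathcal G_l$ be generated by $\mathcal G_{l-1}$ and the inverse images of these intervals under $h_l$. Then $|h_l-E[h_l\mid\mathcal G_l]|\le1/(2t)$. Consequently
$$d_l=E[h_l\mid\mathcal G_l]-E[h_l\mid\mathcal G_{l-1}]$$
satisfies $\|d_l\|_2\ge1/(2t)$ and $|d_l|\le2$. The functions $\xi_l=d_l/\|d_l\|_2$ are martingale differences. They are therefore orthonormal, and $|\xi_l|\le4t$. The vectors $y_l=E\xi_l\theta$ satisfy $\|y_l\|\ge f_l(y_l)=\|d_l\|_2$. If $k$ steps can be performed, cotype gives
$$E\Big\|\sum_{l\le k}g_ly_l\Big\|\ge ck^{1/s}/t. \tag{3.2}$$

For an upper bound, draw $\omega_1,\dots,\omega_N$ independently from $\mu$, where $N=\lceil16k^2t^2\rceil$. Form the $k\times N$ matrix $M_{li}=N^{-1/2}\xi_l(\omega_i)$. The matrix $MM^T$ has mean $I$, and each of its entries has variance at most $16t^2/N$. Thus $E\|MM^T-I\|_{HS}^2\le1$, so the operator norm satisfies $E\|M\|^2\le2$.

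Now $y_l$ is the mean of $N^{-1/2}\sum_iM_{li}\theta(\omega_i)$. Given the sample, the Gaussian vector $M^Tg$ has covariance at most $\|M\|^2I$. Jensen's inequality and comparison of covariances give
$$E\Big\|\sum_lg_ly_l\Big\|\le N^{-1/2}E\Big\|\sum_i(M^Tg)_i\theta(\omega_i)\Big\|\le T_2(N)\,E\|M\|\le C(kt)^{1/(2s)},$$
where the last step uses (3.1). Comparing with (3.2), we get $k\le Ct^{2s+1}$. The procedure therefore stops, with at most $(5t)^k\le\exp(Ct^{2s+2})$ atoms. □

LEMMA 3.3. *For $r\ge2$, $(I_r)$ implies $(I_{r+1})$.*

PROOF. Normalize so that $\sum E\|Z_i\|^2=1$. Let $\nu$ be the sum of the laws of the $Z_i$. On $B$ define
$$\mu(dx)=\|x\|^2\nu(dx),\qquad \theta(x)=x/\|x\|,\qquad\theta(0)=0.$$
Then $\mu$ is a probability measure. For functions on $(B,\mu)$ we compute $\sigma$ under $\mu$, so that $\sigma(\theta)=\sigma(Z)$.

In the setting of Lemma 2.2, let the $\kappa_i$ be independent Poisson variables of mean one. For bounded Borel $\phi:B\to B$, put
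$$W(\phi)=\sum_{i\le n}\sum_{l\le\kappa_i}\varepsilon_{il}\|Z_{il}\|\,\phi(Z_{il}).$$
This is linear in $\phi$, and $\sigma(W(\phi))=\sigma(\phi)$. By Lemma 2.2, $E\|Z\|\le2E\|W(\theta)\|$.

We apply $(I_r)$ to two different groupings of this sum. Grouping by $i$ gives $n$ independent symmetric terms. Since $E\kappa_i^2=2$,
$$E\|W(\phi)\|\le A\big[\sqrt8+(L_rn)^{1/2}\sigma(\phi)\big]\qquad\text{if }\|\phi\|\le2. \tag{3.3}$$
Suppose instead that $\phi$ takes only the values $y_1,\dots,y_N$, all of norm at most one. Grouping by value gives $W(\phi)=\sum_j\eta_jy_j$. The points $(Z_{il},\varepsilon_{il})$ form a Poisson process, and the $\eta_j$ depend on disjoint regions. So they are independent and symmetric, with $\sum E\eta_j^2=1$. Hence
$$E\|W(\phi)\|\le A\big[1+(L_rN)^{1/2}\sigma(\phi)\big]. \tag{3.4}$$

Apply Lemma 3.2 with $t=L_rn$, and let $\theta'=E[\theta\mid\mathcal G]$. By (3.3), $E\|W(\theta-\theta')\|\le4A$. Moreover $\sigma(\theta')\le\sigma(Z)$, and $\theta'$ takes $N\le\exp(Ct^b)$ values, so that
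$$L_rN\le LLN\le CLt=CL_{r+1}n.$$
Thus (3.4) gives $E\|W(\theta')\|\le C[1+(L_{r+1}n)^{1/2}\sigma(Z)]$. Adding the two bounds proves $(I_{r+1})$. □

Iterating Lemma 3.3 would lose a constant factor at each step. To estimate $T_2(n)$ sharply we treat all scales at once.

LEMMA 3.4. *If $B$ satisfies $(I_2)$, then $T_2(n)\le C(\log^*n)^{1/2}$. If $B$ also has an equivalent norm with modulus of convexity of power type $q$, $2<q<\infty$, then $T_2(n)\le C(\log^*n)^{1/2-1/q}$.*

PROOF. Let $x_1,\dots,x_n$ be nonzero, with $\sum\|x_i\|^2=1$. On $\{1,\dots,n\}$ put $\mu\{i\}=\|x_i\|^2$ and $\theta(i)=x_i/\|x_i\|$. For $B$-valued $\phi$ on this set, let
$$G(\phi)=\sum_ig_i\|x_i\|\phi(i).$$
It is enough to bound $E\|G(\theta)\|$. For $f,f'\in B^*$ we have
$$E\,f(G(\phi))f'(G(\phi'))=\int f(\phi)f'(\phi')\,d\mu. \tag{3.5}$$
If $\phi$ takes at most $N$ values, then grouping by value and applying $(I_2)$ gives
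$$\|G(\phi)\|_2^2\le C\big[\|\phi\|_2^2+\sigma^2(\phi)\,LLN\big]. \tag{3.6}$$

Let $J=\log^*n$. For $1\le j<J$, let $\mathcal F_j$ be generated by the $\sigma$-fields which Lemma 3.2 supplies for $t_1,\dots,t_j$. Let $\mathcal F_J$ consist of all subsets, so that it has $n\le t_J$ atoms. Put
$$\theta_0=0,\qquad\theta_j=E[\theta\mid\mathcal F_j],\qquad D_j=\theta_j-\theta_{j-1}\qquad(1\le j\le J).$$
Then $D_j$ takes at most $N_j=\exp(Cjt_j^b)$ values, and $LLN_j\le Ct_{j-1}$. Also
$$\sigma(D_j)\le\sigma(\theta-\theta_{j-1})\le1/t_{j-1}.$$
By (3.6), $\|G(D_j)\|_2^2\le C[\|D_j\|_2^2+1/t_{j-1}]$.

The vectors $G(D_j)$ are jointly Gaussian, and they are uncorrelated by (3.5). They are therefore independent. Their sum is $G(\theta)$, and $\sigma(G(\theta))\le1$. Since $\sum1/t_j<\infty$, one more application of $(I_2)$ yields
$$E\|G(\theta)\|\le C\Big[\Big(\sum_{j\le J}\|D_j\|_2^2\Big)^{1/2}+(LLJ)^{1/2}\Big].$$
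The sum on the right is always at most $4J$. Under the convexity assumption, (E) and Hölder's inequality bound it by $CJ^{1-2/q}$. □

We now construct spaces in which the last bound is attained. Fix $2<q<\infty$, and define
$$m_1=16,\qquad m_{j+1}=2^{m_j},\qquad \delta_j=\frac{\log(j+1)}{\log m_j},\qquad \frac1{p_j}=\frac12+\delta_j .$$
Thus $\frac43\le p_j<2$. For $y\in\mathbb R^m$ write $|y|_p=(m^{-1}\sum_k|y(k)|^p)^{1/p}$, which increases with $p$. Let $B_q$ be the space of sequences $x=(x^j)_{j\ge1}$, with $x^j\in\mathbb R^{m_j}$, for which
$$\|x\|^2=\Big(\sum_j|x^j|_2^q\Big)^{2/q}+\sum_j|x^j|_{p_j}^2<\infty . \tag{3.7}$$
The coordinate vectors form an unconditional basis. All exponents in (3.7) lie in $[\frac43,q]$, so $B_q$ is $\frac43$-convex and $q$-concave with constants one. By (E), its modulus of convexity has power type $q$.

LEMMA 3.5. *$B_q$ satisfies $(I_2)$, and its type constants obey $T_2(n)\ge c(\log^*n)^{1/2-1/q}$.*

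PROOF. Let $Z=\sum_{i\le n}Z_i$ be as in $(I_2)$, and put $V^2=\sum E\|Z_i\|^2$. Since $\ell_q(\ell_2)$ has type 2, the first term of (3.7) contributes at most $CV^2$ to $E\|Z\|^2$. For the second term, let $j_0$ be the least index with $m_{j_0}>LLn$. There are three ranges of $j$.

If $j<j_0$, we use that the functionals $x\mapsto m_j^{-1/2}x^j(k)$ have norm at most one. Thus $E|Z^j|_2^2\le m_j\sigma^2(Z)$. These indices contribute at most $2\sigma^2(Z)LLn$ in all.

If $j_0\le j\le j_0+3$, then $E|Z^j|_2^2=\sum_iE|Z_i^j|_2^2\le V^2$. These indices contribute at most $4V^2$.

If $j\ge j_0+4$, then
$$1/\delta_j=m_{j-1}/\log_2(j+1)\ge m_{j-2}\ge\exp(m_{j_0})\ge Ln,$$
where $\log_2$ is the logarithm to base two. Hence $n^{\delta_j}\le e$. For $1\le p\le2$, the inequalities of Minkowski and Hölder give
$$\Big(E\Big|\sum\varepsilon_iy_i\Big|_p^2\Big)^{1/2}\le\Big|\Big(\sum y_i^2\Big)^{1/2}\Big|_p\le\Big(\sum|y_i|_p^p\Big)^{1/p}\le n^{1/p-1/2}\Big(\sum|y_i|_p^2\Big)^{1/2}.$$
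By symmetry, $E|Z^j|_{p_j}^2\le e^2\sum_iE|Z_i^j|_{p_j}^2$. These indices contribute at most $e^2V^2$, and $(I_2)$ is proved.

For the lower bound take $n=m_J$. For $i\le n$ and $j\le J$, let $x_i^j$ be $m_j^{1/2}$ times the coordinate vector with index $i$ modulo $m_j$. Let $x_i^j=0$ for $j>J$. For $j\le J$ we have $|x_i^j|_2=1$ and $|x_i^j|_{p_j}=1/(j+1)$, so $\|x_i\|^2\le2J^{2/q}$.

Each coordinate of $\sum_i\varepsilon_ix_i^j$, $j\le J$, is $m_j^{1/2}$ times a sum of $n/m_j$ signs. By Khintchine's inequality, its absolute value has mean at least $(n/3)^{1/2}$. Therefore
$$E\Big\|\sum\varepsilon_ix_i\Big\|^2\ge\sum_{j\le J}\Big(E\Big|\sum_i\varepsilon_ix_i^j\Big|_1\Big)^2\ge Jn/3 .$$
This gives $T_2(m_J)^2\ge J^{1-2/q}/6$. Finally, $T_2$ is nondecreasing and $m_{J+1}\le t_{J+3}$. □

## 4. Cotype and the central limit theorem

Say that $B$ has *property* (P) if every $B$-valued vector which satisfies the CLT also satisfies the LIL. By (B), it does not matter which form of the LIL is meant.

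LEMMA 4.1. *Let $X$ satisfy the CLT. There is a constant $K$, depending only on $X$, such that*
$$E\|QX\|^2I_{\{\|X\|^2\le n\}}\le K\,C_2(n;F)^2$$
*for every $n$ and every linear contraction $Q$ from $B$ into a Banach space $F$. Here $C_2(n;F)$ is the cotype constant of $F$.*

PROOF. Let $Z_i=\varepsilon_iX_iI_{\{\|X_i\|^2\le n\}}$, where the $X_i$ are independent copies of $X$. Then $E\|\sum_{i\le n}Z_i\|\le2\Gamma(X)n^{1/2}$. By (D), $E\|\sum Z_i\|^2\le Kn$. Apply the cotype inequality to $\sum QZ_i$, conditionally on the $X_i$. □

LEMMA 4.2. *Suppose $B$ has* (P), *and let $a>0$. Then $E\psi(\|Y\|)$ is bounded over all symmetric finitely valued $Y$ with $\Gamma(Y)\le a$.*

PROOF. Otherwise take independent such $Y_k$ with $E\psi(\|Y_k\|)\ge8^k$. By (B), $X=\sum2^{-k}Y_k$ satisfies the CLT. But Jensen's inequality gives $E\Psi(\|X\|)\ge E\Psi(2^{-k}\|Y_k\|)\ge2^{k-1}$ for every $k$, so $X$ fails the LIL. □

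LEMMA 4.3. *If $B$ has* (P), *then $C_2(n)^2\le C\,LLn$.*

PROOF. Let $\gamma(n)$ be the cotype constant defined with $g_i$ in place of $\varepsilon_i$. Fix $n\ge2$ and $x_1,\dots,x_n$ with $E\|\sum g_ix_i\|^2=1$. Then $\|x_i\|\le1$, which shows that $\gamma(n)^2\le n$. Write $uv=\sum v_ix_i$ for $v\in\mathbb R^n$, and put $J=\lceil\gamma(n^2+1)^2\rceil$.

If $\zeta$ is a finitely valued random vector in $\mathbb R^n$ with $E\zeta\zeta^T=I$, then
$$E\|u\zeta\|^2\le J. \tag{4.1}$$
To see this we use Carathéodory's theorem for cones, as in [3]. It provides vectors $v^{(l)}$, $l\le n^2+1$, with $\sum v^{(l)}v^{(l)T}=I$ and $\sum\|uv^{(l)}\|^2=E\|u\zeta\|^2$. The sum $\sum g_luv^{(l)}$ has the law of $\sum g_ix_i$, and (4.1) follows.

We now spread the same covariance over $J$ widely separated scales. Let $R=n^2$, and let $\zeta_1,\dots,\zeta_J$ be independent. The vector $\zeta_j$ vanishes with probability $1-R^{-j}$, and is otherwise uniform on the $2n$ points $\pm(nR^j)^{1/2}e_i$. Thus $E\zeta_j\zeta_j^T=I$. Put
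$$Y=J^{-1/2}\sum_{j\le J}u\zeta_j .$$

We claim that $\Gamma(Y)\le6$. Fix a sample size $m$, and write $\eta_j=m^{-1/2}S_m(\zeta_j)$ and $\rho_j=mR^{-j}$. We split $J^{-1/2}\sum u\eta_j$ into three parts, each with expected norm at most 2.

(a) For $\rho_j\le1/R$, the triangle inequality gives $E\|u\eta_j\|\le(n\rho_j)^{1/2}$. These numbers sum to at most 2.

(b) At most two indices have $1/R<\rho_j<R$. For them, $E\|u\eta_j\|\le J^{1/2}$ by (4.1).

(c) For $\rho_j\ge R$, let $\kappa_{ij}$ count the copies of $\zeta_j$ which are nonzero multiples of $e_i$. It is binomial with mean $\rho_j/n$. Put
$$s_i^2=J^{-1}\sum_{j:\rho_j\ge R}n\kappa_{ij}/\rho_j .$$
Then $Es_i^2\le1$ and $\operatorname{Var}s_i^2\le1/n$, so that $E\max_is_i^2\le2$. Replace the signs of the copies by normal variables, and then use the contraction principle. This bounds the expected norm of the third part by
$$(\pi/2)^{1/2}E\Big\|\sum g_is_ix_i\Big\|\le(\pi/2)^{1/2}E\max_is_i<2.$$
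The claim is proved.

Since $\sum R^{-j}\le\frac13$, the events on which exactly one $\zeta_j$ is nonzero give $E\|Y\|^2\ge\frac23\sum\|x_i\|^2$. Also $\|Y\|\le n^{J+2}$. Lemma 4.2 now yields $\sum\|x_i\|^2\le C\,LL(n^{J+2})$. Hence
$$\gamma(n)^2\le C\big[LLn+L\gamma(n^2+1)\big].$$
Inserting the trivial bound on the right gives $\gamma(n)^2\le CLn$. Inserting this in turn gives $\gamma(n)^2\le CLLn$.

In particular $B$ does not contain the spaces $\ell_\infty^n$ uniformly, since their unit vectors would give $\gamma(n)^2\ge cn/Ln$. By (C), $C_2(n)\le C\gamma(n)$. □

Call $\varphi:\mathbb N\to[1,\infty)$ *regular* if it is nondecreasing and $\varphi(n^2)\le\varphi(n)+D$ for some constant $D\ge1$. For example, $LLn$ is regular.

LEMMA 4.4. *If $\varphi$ is regular and $\sum\beta_n\varphi(n)=\infty$, then some space without* (P) *has $C_2(n)^2\asymp\varphi(n)$.*

PROOF. We may take $\varphi(1)=1$. Regularity gives $\varphi(n)\le CLLn$ and $\varphi(mn)\le C\varphi(m)\varphi(n)$. Since $\sum\beta_n<\infty$, $\varphi$ is unbounded. Let $B$ be the Lorentz space obtained by completing the finitely supported sequences under
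$$\|x\|^2=\sup_\pi\sum_i\frac{x(i)^2}{\varphi(\pi(i))},$$
where $\pi$ runs over the permutations of $\mathbb N$. This norm is dominated by the $\ell_2$ norm.

Let $x_1,\dots,x_n$ be finitely supported, and let $\pi_l$ attain the supremum for $x_l$. The function $\rho=\min_l\pi_l$ takes each value at most $n$ times. So there is a permutation $\pi\le n\rho$, and then $\varphi(\pi(i))\le C\varphi(n)\varphi(\pi_l(i))$ for all $i,l$. Consequently
$$\sum_l\|x_l\|^2\le C\varphi(n)\sum_i\frac{\sum_lx_l(i)^2}{\varphi(\pi(i))}\le C\varphi(n)\,E\Big\|\sum\varepsilon_lx_l\Big\|^2 .$$
For the unit vectors,
$$\Big\|\sum_{i\le n}\varepsilon_ie_i\Big\|^2\le n^{1/2}+\frac n{\varphi(\lceil n^{1/2}\rceil)}\le \frac{Cn}{\varphi(n)}.$$
Thus $C_2(n)^2\asymp\varphi(n)$.

For $j\ge1$, let $s_j$ be the least integer with $\varphi(s_j)\ge\varphi(2)+2Dj$. Then $s_j\ge3$ and $\varphi(s_j^2)\le\varphi(s_j-1)+2D$, whence $s_{j+1}>s_j^2$. The counting function $\kappa(n)=\#\{j:s_j\le n\}$ satisfies $1+\kappa(n)\asymp\varphi(n)$.

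Fix $J$, and let $M=s_J^2$. Let $\xi$ be symmetric, with $P(\xi^2=s_j)=1/s_j$ for $j\le J$ and $\xi=0$ otherwise. Put $Y=\xi e_\iota$, where $\iota$ is uniform on $\{1,\dots,M\}$ and independent of $\xi$. By Lemma 2.1 (iii),
$$E\psi(\|Y\|)\asymp\sum_n\beta_n\min(\kappa(n),J)\to\infty\qquad(J\to\infty).$$
In view of Lemma 4.2, it remains to bound $\Gamma(Y)$ independently of $J$.

Fix $m$, and split $Y$ into the pieces $YI_{\{\xi^2=s_j\}}$. The pieces with $s_j>m$ contribute at most $\sum_{s_j>m}(m/s_j)^{1/2}\le3$ to $m^{-1/2}E\|S_m(Y)\|$. At most one piece has $m^{1/2}<s_j\le m$. It contributes at most 1, by comparison with the $\ell_2$ norm.

Let $Y'$ be the sum of the remaining pieces, and put $h=\min(m,M)$. These pieces have $s_j\le h^{1/2}$, so
$$v:=E\|Y'\|^2\le C\varphi(h),\qquad v^2\le E\|Y'\|^4\le2h^{1/2}.$$
For $x=m^{-1/2}S_m(Y')$ it follows that
$$E\sum_ix(i)^2=v,\qquad E\sum_ix(i)^4\le\frac{E\|Y'\|^4}m+\frac{3v^2}M\le8h^{-1/2}.$$
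With $r=\lceil h^{1/4}\rceil$ we have $\varphi(h)\le\varphi(r)+2D$, and
$$\|x\|^2\le r\Big(\sum x(i)^4\Big)^{1/2}+\frac1{\varphi(r)}\sum x(i)^2 .$$
Hence $E\|x\|^2\le C$, as required. □

LEMMA 4.5. *There is a space with* (P) *for which $C_2(n)^2\asymp LLn$.*

PROOF. We use a space of a classical shape. Let $n_0=0$ and $n_k=2^{2^{2^k}}$ for $k\ge1$. Define $q_k>2$ by $n_k^{1-2/q_k}=2^k$, and let $B$ be the $\ell_2$-sum of the spaces $\ell_{q_k}^{n_k}$. If $|\cdot|$ denotes the Euclidean norm, then on the $k$th summand
$$\|y\|^2\le|y|^2\le2^k\|y\|^2. \tag{4.2}$$

In $\ell_q$, $q\ge2$, the inequalities of Hölder and Minkowski give
$$\sum_{i\le n}\|y_i\|^2\le n^{1-2/q}\Big\|\Big(\sum y_i^2\Big)^{1/2}\Big\|^2\le n^{1-2/q}E\Big\|\sum\varepsilon_iy_i\Big\|^2.$$
Combining this with (4.2), and testing on unit vectors, we find that the squared cotype constant of the $k$th summand is $\min(n,n_k)^{1-2/q_k}$. This is at most 2 when $n\le n_{k-1}$. The constant of an $\ell_2$-sum is the supremum of the constants of its summands. Thus $2^{l-1}\le C_2(n)^2\le2^l$ for $n_{l-1}<n\le n_l$, which says that $C_2(n)^2\asymp LLn$.

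Let $X=(X^k)$ satisfy the CLT, with limit $G=(G^k)$. Equality of covariances and (4.2) give $E\|X^k\|^2\le2^kE\|G^k\|^2$. Let $Q_l$ be the projection onto the summands with $k>l$. The squared cotype constant of its range on $n_l$ vectors is at most 2. Split according to the events $\{n_{l-1}<\|X\|^2\le n_l\}$, on which $LL\|X\|\ge c2^l$. By Lemma 4.1,
$$E\psi(\|X\|)\le C\sum_l2^{-l}\Big[\sum_{k\le l}E\|X^k\|^2+E\|Q_lX\|^2I_{\{\|X\|^2\le n_l\}}\Big]\le C\big[E\|G\|^2+K\big]<\infty .$$
Property (P) now follows from (B). □

## 5. The theorems

Recall that (M) is necessary for the bounded LIL in every space. Say that $B$ has *property* (J) if it is also sufficient.

THEOREM 1. *For a separable Banach space $B$, the following are equivalent.*

(a) *$B$ has* (J).

(b) *Every $X$ satisfying* (M) *and* (U) *satisfies the compact LIL.*

(c) *Every $X$ satisfying* (M) *has $\limsup\|S_n\|/a_n=\sigma(X)$ a.s.*

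(d) *$B$ satisfies $(I_2)$.*

(e) *$B$ satisfies $(I_r)$ for every $r\ge2$, with a constant depending on $r$.*

PROOF. Clearly (c) implies (a). By Lemma 3.1, each of (a) and (b) implies (d). By Lemma 3.3, (d) implies (e).

Assume (e), and let $X$ satisfy (M). Symmetrize, truncate at $a_n$, and apply $(I_3)$ to the truncated terms. This gives
$$E\|S_n\|\le2nE\|X\|I_{\{\|X\|>a_n\}}+2A\Big[\big(nE\|X\|^2I_{\{\|X\|\le a_n\}}\big)^{1/2}+(nL_3n)^{1/2}\sigma(X)\Big].$$
The right side is $o(a_n)$, by Lemma 2.1 (ii). Now (A) gives (b) and (c). □

THEOREM 2. *Let $2<q<\infty$.*

(i) *If $B$ has* (J), *then $T_2(n)=O((\log^*n)^{1/2})$.*

(ii) *If $B$ has* (J) *and an equivalent norm with modulus of convexity of power type $q$, then $T_2(n)=O((\log^*n)^{1/2-1/q})$.*

(iii) *There is a space with* (J), *an unconditional basis, and modulus of convexity of power type $q$, for which*
$$T_2(n)\asymp(\log^*n)^{1/2-1/q}.$$

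*In particular,* (J) *does not imply type 2, and the exponent in* (i) *cannot be lowered.*

PROOF. By Theorem 1, (J) is equivalent to $(I_2)$. Parts (i) and (ii) are then Lemma 3.4. Part (iii) follows from (ii) and Lemma 3.5. □

The gap between (J) and type 2 disappears for spaces which are stable under Hilbertian sums.

COROLLARY. *The space $\ell_2(B)$ has* (J) *if and only if $B$ has type 2.*

PROOF. If $B$ has type 2, so does $\ell_2(B)$, and $(I_2)$ is immediate.

Conversely, let $x_1,\dots,x_n\in B$, and put $V^2=\sum\|x_i\|^2$. Place $m^{-1/2}x_i$ in each of the first $m$ coordinates in turn, and let $Z$ be the sum of these $nm$ vectors with independent signs. Their squared norms sum to $V^2$. Moreover $\|Z\|_2=\|\sum\varepsilon_ix_i\|_2$ and $\sigma^2(Z)\le V^2/m$. By $(I_2)$ in $\ell_2(B)$,
$$\Big\|\sum\varepsilon_ix_i\Big\|_2\le CV\big[1+(LL(nm)/m)^{1/2}\big].$$
Let $m\to\infty$. □

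REMARK 1. The spaces $B_q$ and $\ell_2(B_q)$ have exactly the same constants $T_2(n)$, and only the first has (J). So no condition on these constants alone can replace (d) in Theorem 1.

REMARK 2. We do not know whether the exact order $(\log^*n)^{1/2}$ occurs in (i). By (ii) and the renorming theorem of [14], it cannot occur in a uniformly convex space.

REMARK 3. Theorem 1 concerns all random vectors in a space, and it does not contain James's theorem. Indeed, Theorem 2 shows that $C[0,1]$ lacks (J). In the supremum norm, the sufficiency of the moment conditions therefore depends on the special form of his summands.

THEOREM 3. *Let $B$ be a separable Banach space.*

(i) *If the CLT implies the LIL in $B$, then $C_2(n)^2=O(\log\log n)$. This order occurs in some such space.*

(ii) *The CLT implies the LIL in $B$ whenever*
$$\sum_n\frac{C_2(n)^2}{n\,Ln\,(LLn)^2}<\infty .$$

(iii) *Let $\varphi\ge1$ be nondecreasing, with $\varphi(n^2)\le\varphi(n)+O(1)$. The CLT implies the LIL in every separable space with $C_2(n)^2=O(\varphi(n))$ if and only if*
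$$\sum_n\frac{\varphi(n)}{n\,Ln\,(LLn)^2}<\infty .$$

PROOF. Part (i) is Lemmas 4.3 and 4.5. For (ii), let $X$ satisfy the CLT. Lemma 2.1 (iii) and Lemma 4.1, with $Q$ the identity, give $E\psi(\|X\|)\le CK\sum\beta_nC_2(n)^2<\infty$, and (B) applies. Part (iii) follows from (ii) and Lemma 4.4. □

REMARK 4. Unlike Theorem 1, Theorem 3 does not characterize the individual spaces concerned. No characterization by the order of growth of $C_2(n)$ exists. Lemma 4.4, with $\varphi=LL$, and Lemma 4.5 give two spaces with $C_2(n)^2\asymp\log\log n$, and the CLT implies the LIL in only one of them.
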